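# Limitations on spectral and other fixed-basis approximations for covariance matrices of irregularly sited spatial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a regular grid, the discrete Fourier transform nearly diagonalizes every covariance matrix in a stationary model. This paper asks whether any change of basis that is free of the parameters can do the same at irregular sites. The model is Matérn plus a nugget in $d\ge2$ dimensions, and accuracy is the largest Kullback–Leibler divergence over the parameter set. For $n$ separated sites of positive density, a matrix that is diagonal in a fixed basis, plus one of rank $o(n)$, can achieve divergence $o(n)$ if and only if the sites resemble a lattice near almost every site. This holds when the range is unknown and comparable to the spacing. It also holds under fixed-domain asymptotics when the smoothness is unknown and the nugget is comparable to the local variation.

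In the first setting, suppose a grid is perturbed by bounded independent displacements with bounded densities, however small. Then the least divergence attainable with independent blocks of size $n^a$, $0\le a<1$, in any fixed basis is $n^{1-a/d+o(1)}$. Contiguous blocks of the raw observations already attain this exponent. In the same setting, for these sites and for uniformly random sites, no basis gives a periodogram whose linear estimating equations are efficient.

*Keywords:* Gaussian processes; Independent blocks; Joint diagonalization; Kullback–Leibler divergence; Whittle likelihood

## 1. Introduction

Let $Z$ contain $n$ observations of a mean-zero Gaussian random field on $\mathbb R^d$, with covariance matrix $\Sigma(\theta)$. Direct evaluation of the likelihood takes order $n^3$ operations for each $\theta$. Many ways of lowering this cost replace $\Sigma(\theta)$ by

$$\tilde\Sigma(\theta)=TB(\theta)T'+R(\theta). \tag{1}$$

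Here $T$ is invertible and does not depend on $\theta$, $B(\theta)$ is block diagonal with fixed blocks of size at most $s$, and $R(\theta)$ has rank at most $r$. The attraction is that $T^{-1}Z$ is computed only once. When $r=0$, factoring the blocks then takes order $ns^2$ operations.

With $T=I$, (1) includes diagonal plus low rank models, independent blocks, and their combination (Sang et al., 2011). With the Fourier basis and $s=1$, it gives the approximation of Whittle (1954). It also includes models that are diagonal in a wavelet or graph Fourier basis. If only the variance and the nugget are unknown, an eigenvector basis makes (1) exact at any sites, a fact used routinely for mixed models (Kang et al., 2008).

Stein (2014) compared two of these choices by their Kullback–Leibler (KL) divergence from the truth. For a periodic process at evenly spaced points, he showed that low rank approximations are very poor when the nugget is small, and that independent blocks can do far better. He pointed out the computational advantage of basis functions that do not depend on $\theta$. He also remarked that something should improve on so crude a device as independent blocks. On a grid, the Fourier basis does.

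Extensions of spectral methods beyond complete grids have long been sought (Fuentes, 2007; Matsuda and Yajima, 2009; Subba Rao, 2018; Guillaumin et al., 2022). Particular spectral estimators are known to lose efficiency at irregular sites (Matsuda and Yajima, 2009; Castruccio, 2026). Such findings leave open whether a better basis exists. Choosing a basis by a KL criterion is the joint diagonalization problem of Flury (1984) and Pham (2001), but I know of no lower bound over all bases for a spatial model.

This paper gives such bounds for the Matérn model with a nugget. Section 2 characterizes the separated designs of positive density that admit a good diagonalizing basis. It then shows that, on a randomly perturbed grid with range comparable to the spacing, no basis improves the exponent attained by contiguous blocks. Section 3 treats statistical efficiency, and Section 4 discusses the scope of the results. Proofs are in the Appendix.

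## 2. Results for KL divergences

For mean-zero Gaussian laws with positive definite covariance matrices,

$$2\,\mathrm{KL}(\Sigma,\tilde\Sigma)=\operatorname{tr}(\tilde\Sigma^{-1}\Sigma)-\log|\tilde\Sigma^{-1}\Sigma|-n .$$

Throughout, $d\ge2$, and the unit of length is chosen so that the sites $x_1,\dots,x_n$ lie in a cube of volume $O(n)$. For an even integrable function $f$ on $\mathbb R^d$, let $A[f]$ be the matrix with entries $\int e^{i\omega\cdot(x_a-x_b)}f(\omega)\,d\omega$. The model is

$$\Sigma(\theta)=A[f_\theta]+\tau^2I,\qquad f_\theta(\omega)=\sigma^2(\phi^2+|\omega|^2)^{-\nu-d/2}. \tag{2}$$

Each of $\sigma^2$ and $\tau^2$ ranges over a fixed compact interval of positive length in $(0,\infty)$. There are two cases for the third parameter.

**Case A.** The smoothness $\nu>0$ is fixed, and $\phi$ ranges over such an interval $[\phi_1,\phi_2]$.

**Case B.** $\phi=\phi_0n^{-1/d}$ with $\phi_0>0$ fixed, and $\nu$ ranges over such an interval.

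Case A is the increasing-domain setting in which Whittle's approximation is usually justified. Case B is fixed-domain asymptotics after rescaling, with a nugget of the same order as the variation left after local interpolation. In either case write $\Theta$ for the parameter set, and define

$$\mathcal L_n(s,r)=\inf_{T,\ \text{blocks}}\ \sup_{\theta\in\Theta}\ \inf_{B,R}\ \mathrm{KL}\{\Sigma(\theta),\,TBT'+R\}. \tag{3}$$

The last infimum is over symmetric $B$ and $R$ as in (1) for which $TBT'+R$ is positive definite. The basis may depend on the sites in any way, need not be orthogonal, and may be arbitrarily expensive to find. A lower bound on (3) also applies to every model containing (2).

Following Stein (2014), I first ask when the divergence is $o(n)$. Call a site $x$ *$(\varrho,\eta)$-regular* if, whenever $y$ and $z$ are sites within distance $\varrho$ of $x$, some site lies within $\eta$ of $x+y-z$. A sequence of designs is *locally a lattice* if, for every $\varrho,\eta>0$, all but $o(n)$ sites are $(\varrho,\eta)$-regular.

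**Theorem 1.** *Suppose the $n$ sites lie in a cube of volume $O(n)$ and their mutual distances are bounded below by a positive constant. In Case A or Case B, the following are equivalent.*

*(a) $\mathcal L_n(1,r_n)=o(n)$ for some $r_n=o(n)$.*

*(b) The designs are locally a lattice.*

*In Case A, one can then take $r_n=0$.*

Condition (b) holds for a grid with holes if only $o(n)$ sites border the holes. It also holds for a grid bent by a fixed smooth deformation of the whole region, an idealization of a satellite swath. It fails if grid points are deleted independently with a fixed probability in $(0,1)$. It even fails for the vertices of a honeycomb, so periodicity is not enough.

When no diagonalizing basis exists, one might still hope for a basis in which moderate blocks work well. For example, a Fourier transform could deal with the underlying grid, leaving the blocks to absorb a small irregularity. The next result rules this out at the level of exponents.

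A *perturbed grid* consists of the sites $X_v=v+\xi_v$ for $v\in V=\{1,\dots,n^{1/d}\}^d$. The $\xi_v$ are independent, satisfy $|\xi_v|\le\rho$, and have densities bounded by $M$, with $\rho$ and $M$ fixed. Examples are uniform jitter of any fixed size, as in Bachoc (2014), and stratified sampling with one uniform site in each cell.

**Theorem 2.** *Consider Case A on a perturbed grid, and fix $\epsilon\in(0,1)$. With probability tending to one, simultaneously for all $1\le s\le n^{1-\epsilon}$ and $r\ge0$,*

$$\mathcal L_n(s,r)+r\ \ge\ n^{1-\epsilon}s^{-1/d}. \tag{4}$$

*For every realization and every $s\le n$, contiguous blocks with $T=I$ give*

$$\mathcal L_n(s,0)\le Cn\,s^{-1/d}. \tag{5}$$

*On the unperturbed grid, the Fourier basis gives $\mathcal L_n(1,0)\le Cn^{1-1/d}$.*

Thus, for $s=n^a$ with $0\le a<1$, we have $\mathcal L_n(s,0)=n^{1-a/d+o(1)}$ in probability. To match what blocks of size one achieve on the exact grid, a perturbed grid needs blocks of size $n^{1-o(1)}$. A low rank term cannot lower the exponent unless its rank is at least the loss in (5), up to a factor $n^{o(1)}$.

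The mechanism behind (4) is as follows. A basis that nearly block diagonalizes the covariance matrices does the same for their linear combinations and products. Linear combinations can select the pairs of sites whose distance lies in a narrow interval. At random sites, a sequence of about $\log n$ such intervals identifies one path in the whole design, so the corresponding product isolates a single site. Most isolated sites must then belong essentially to one block, and neighboring sites must usually share a block. This produces an ordinary partition of space, to which an isoperimetric inequality applies.

## 3. Efficiency of estimating equations based on a periodogram

A large KL divergence does not by itself imply poor parameter estimates. For unbiased estimating equations, the appropriate measure is the Godambe information (Varin et al., 2011).

Call the squared coordinates of $T^{-1}Z$ the *$T$-periodogram*. In Case A, fix $\theta$ and let $\mathcal I$ be the Fisher information for $(\sigma^2,\phi,\tau^2)$ given the sites. Project the score onto the span of the centered periodogram ordinates, and let $\mathcal G_T$ be the covariance matrix of this projection. It is the largest Godambe information among unbiased estimating equations that are linear in the ordinates. It therefore allows exact bias correction and optimal weighting for the correlations between ordinates. Let $\mathrm{eff}(T)$ be the largest $t\in[0,1]$ for which $\mathcal G_T-t\,\mathcal I$ is positive semidefinite.

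**Theorem 3.** *Consider Case A and fix $\theta\in\Theta$. Suppose the sites form a perturbed grid, or are independent and uniform on a cube of volume $n$. There is $c>0$ such that, for all large $n$ and all $r\ge0$,*

$$E\,\mathcal L_n(1,r)+r\ge cn,\qquad E\sup_T\mathrm{eff}(T)\le1-c,$$

*where the expectations are over the sites.*

In the second inequality, $T$ may be chosen with knowledge of the true $\theta$. The obstruction is that the score matrices for the nugget and the range, after whitening, are far from commuting.

## 4. Discussion

For the models and designs treated here, the success of Whittle's approximation depends on lattice structure, and no other basis can replace that structure. Theorem 2 also gives independent blocks a justification beyond their comparison with low rank models. On a perturbed grid in Case A, they have the best exponent among all methods that transform the data once and then treat blocks as independent.

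The results also indicate where improvements must come from. They do not cover transformations that depend on $\theta$, such as the sparse triangular factor of Vecchia (1988). They do not cover banded matrices. Nor do they cover periodograms with more than $n$ real ordinates, which can arise when incomplete data are embedded in a larger grid.

Several limitations remain. The constants are not explicit, and may be very small when the perturbations are small or the range is many times the spacing. The basis supplied by Theorem 1 need not have a fast transform. I have not proved Theorem 2 in Case B or for independent uniform sites, and I do not know the true size of the factor $n^{\epsilon}$ in (4).

## Appendix. Proofs

Constants $c,C$ may depend on $d$, $\Theta$ and the constants in the design assumptions. Write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $[A,B]=AB-BA$ and $p=\nu+d/2$.

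### A.1. Preliminaries

For a matrix $X$ with singular values $\mu_k$, set

$$\langle X\rangle=\sum_k\min(1,\mu_k^2)=\min\{\|E\|_F^2+\operatorname{rank}R:\ X=E+R\}.$$

Then $\langle X+Y\rangle\le2\langle X\rangle+2\langle Y\rangle$ and $\langle AXB\rangle\le\max(1,\|A\|^2\|B\|^2)\langle X\rangle$. Adding a matrix of rank $k$ changes $\langle X\rangle$ by at most $k$. If $\|X\|$ is bounded, $\langle X\rangle$ is comparable to $\|X\|_F^2$.

In terms of the eigenvalues $\lambda_k$ of $\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}$, twice the KL divergence is $\sum(\lambda_k^{-1}-1+\log\lambda_k)$. Each summand is at least $c\min\{1,(\lambda_k-1)^2\}$. On compact subsets of $(0,\infty)$ it is at most $C(\lambda_k-1)^2$.

Suppose $\tilde\Sigma$ has the form (1), and $\Gamma\Sigma\Gamma'$ has at most $k$ eigenvalues above $t\ge1$. Splitting $\Gamma\Sigma^{1/2}$ into a matrix of norm at most $t^{1/2}$ and one of rank at most $k$ gives

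$$\langle\Gamma(\Sigma-TBT')\Gamma'\rangle\le Ct^2\,\mathrm{KL}(\Sigma,\tilde\Sigma)+r+2k. \tag{6}$$

Given orthogonal projections $P_i$ summing to $I$, let $U=\sum_i\pm P_i$ with independent random signs, and define

$$\delta(A)^2=\Big\|A-\sum_iP_iAP_i\Big\|_F^2=\tfrac12E\|[U,A]\|_F^2 .$$

Measuring approximate invariance by such commutators is standard in operator algebras (Connes, 1976). The seminorm $\delta$ satisfies

$$\delta(AB)\le\|A\|\delta(B)+\delta(A)\|B\|,\qquad \delta(h(A))\le\mathrm{Lip}(h)\,\delta(A). \tag{7}$$

The second bound is for symmetric $A$, and follows by writing $[U,h(A)]$ in an eigenbasis of $A$. If every $P_i$ has rank one, the matrices $\sum P_iAP_i$ commute, so

$$\|[A,B]\|_F\le2\|A\|\delta(B)+2\delta(A)\|B\|. \tag{8}$$

Finally, if the spectrum of $\Sigma$ lies in a fixed compact subset of $(0,\infty)$, then

$$\mathrm{KL}\Big(\Sigma,\sum_iP_i\Sigma P_i\Big)\le C\delta(\Sigma)^2. \tag{9}$$

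The first lemma reduces general bases to orthogonal ones.

**Lemma 1.** *Fix an invertible $T$ and a block structure. Let $\mathcal A$ be a set of symmetric matrices of norm at most $C$ that contains $I$. Suppose each $A\in\mathcal A$ has a symmetric block diagonal $B_A$ with $\langle A-TB_AT'\rangle\le\kappa$. Then there are projections $P_i$, with ranks equal to the block sizes, such that $\delta(A)^2\le C'\kappa$ for all $A\in\mathcal A$.*

*Proof.* The matrix $TB_IT'$ has at most $\kappa$ nonpositive eigenvalues. By Sylvester's law of inertia, so does $B_I$. Replace these by 1, block by block, to obtain a positive definite $B_0$, and replace $T$ by $TB_0^{1/2}$. This preserves the hypothesis, with new block diagonal $B_A$, and gives $\langle I-TT'\rangle\le2\kappa$.

Write $T=HO$ with $H$ positive definite and $O$ orthogonal. At most $C\kappa$ eigenvalues of $H$ lie outside $[1/2,2]$. Obtain $G$ from $H^{-1}$ by replacing the corresponding eigenvalues by 1. Then

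$$\operatorname{rank}(G-H^{-1})\le C\kappa,\qquad\|G\|\le2,\qquad\|G-I\|_F^2\le C\kappa.$$

Hence $OB_AO'=H^{-1}TB_AT'H^{-1}$ differs from $GTB_AT'G$ by a matrix of rank at most $C\kappa$. Also $\langle G(TB_AT'-A)G\rangle\le16\kappa$ and $\|GAG-A\|_F^2\le C\kappa$. Thus $\langle A-OB_AO'\rangle\le C\kappa$.

Let the $P_i$ be the coordinate block projections conjugated by $O$. Since $U$ commutes with $OB_AO'$, we get $\langle[U,A]\rangle\le C\kappa$. As $\|[U,A]\|$ is bounded, the same bound holds for its squared Frobenius norm. ∎

**Lemma 2.** *In Case A, let $f$ be a real radial Schwartz function. For every $m\ge1$ there is a linear combination $\hat f$ of the functions $(\phi^2+|\omega|^2)^{-p}$, $\phi\in[\phi_1,\phi_2]$, whose coefficients have absolute sum at most $\exp(C_fm^2)$ and which satisfies*

$$|f-\hat f|\le C_fm^{-4}(\phi_1^2+|\omega|^2)^{-p}.$$

*Proof.* Put $\lambda=\phi_1^2$ and $t=\lambda/(\lambda+|\omega|^2)$. A radial Schwartz function is a smooth function of $|\omega|^2$ with rapidly decreasing derivatives. Hence $f(\omega)(\lambda+|\omega|^2)^p$ is a $C^\infty$ function of $t\in[0,1]$. By Jackson's theorem it is within $C_fm^{-4}$ of a polynomial $\sum_{k\le m}c_kt^k$. Expanding this bounded polynomial in Chebyshev polynomials gives $\sum|c_k|\le C_f^m$.

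Take the $k$th forward difference of $(\lambda+|\omega|^2)^{-p}$ in $\lambda$ with step $b$, and multiply it by $(-\lambda/b)^k/\{p(p+1)\cdots(p+k-1)\}$. By the mean value theorem for differences, the result is $t^k(\lambda+|\omega|^2)^{-p}$ times a factor between $(1+kb/\lambda)^{-p-k}$ and 1. Choose $b=e^{-C'm}$, with $C'$ so large that $\lambda+mb\le\phi_2^2$ and the total additional relative error is at most $m^{-4}$. The coefficients then have the stated size. ∎

### A.2. Proof of Theorem 1

I show that (a) and (b) are each equivalent to

$$\|[A[f],A[f']]\|_F=o(n^{1/2})\quad\text{for all real radial Schwartz functions }f,f'. \tag{10}$$

By separation, the matrices in (10) have bounded norms.

*Step 1: low frequencies.* Fix an integer $k_0$ larger than every allowed $p$, and put $\|f\|_*=\int|f|\min(1,|\omega|^{2k_0})\,d\omega$.

For fixed $\eta\in(0,1]$, divide the cube into cells of side $1/\eta$. The piecewise polynomials of degree less than $k_0$, evaluated at the sites, span a space of dimension at most $Cn\eta^d$ for large $n$. Let $\Pi$ project onto its orthogonal complement. By Taylor's theorem, the vector $v_\omega=(e^{i\omega\cdot x_a})_a$ satisfies

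$$|\Pi v_\omega|^2\le Cn\eta^{-2k_0}\min(1,|\omega|^{2k_0}).$$

Thus $\Pi A[f]\Pi$ has trace norm at most $Cn\eta^{-2k_0}\|f\|_*$, and it differs from $A[f]$ by a matrix of rank at most $Cn\eta^d$. It follows that, for each $\gamma>0$, there are $t$ and $\gamma'>0$ such that, for large $n$:

- every $\Sigma(\theta)$ has at most $\gamma n$ eigenvalues above $t$;
- $\|f\|_*\le\gamma'$ implies $\langle A[f]\rangle\le\gamma n$.

In Case B, $f_\theta\to\sigma^2|\omega|^{-2p}$ in $\|\cdot\|_*$, uniformly in $\theta$. In either case, the limiting densities form a compact set in this norm, and their span is dense among radial functions of finite norm. In Case A, density follows from Lemma 2. In Case B, suppose a bounded function $h$ annihilates the span. Then

$$\int_0^\infty h(u)\min(1,u^{2k_0})u^{d-1-2p}\,du$$

vanishes on an interval of $p$. It is analytic in a strip, so $h=0$ by uniqueness of Mellin transforms.

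*Step 2: (a) implies (10).* Take bases $T=T_n$ witnessing (a). The sequences of matrices $A$ with $\langle A-TBT'\rangle=o(n)$ for some diagonal $B$ form a vector space. By (6) and Step 1, it contains $\Sigma(\theta)$ for each $\theta$. Taking differences in $\tau^2$ shows that it contains $I$ and each $A[f_\theta]$. By density and Step 1, it contains $A[f]$ for every radial Schwartz $f$. Lemma 1 and (8) give (10).

*Step 3: (10) implies (a).* Suppose a fixed number of bounded symmetric matrices $A_j$ have commutators of Frobenius norm $o(n^{1/2})$. Then they are all within $o(n^{1/2})$ of diagonal in one orthonormal basis. This is due to Glebsky (2010) and Filonov and Kachkovskiy (2010); here is the argument for real matrices.

Cut the line into intervals of length $\eta$ at a uniformly random offset, and let $Q_l$ be the corresponding spectral projections of $A_1$. Two eigenvalues at distance $t$ are separated with probability at most $t/\eta$. Hence

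$$E\Big\|A_j-\sum_lQ_lA_jQ_l\Big\|_F^2\le\eta^{-1}\|A_j\|_F\|[A_1,A_j]\|_F=o(n).$$

Choose a good offset. Replace each $A_j$ by $\sum Q_lA_jQ_l$, and round $A_1$ to a constant on the range of each $Q_l$. Repeat with $A_2$, and so on. Later steps preserve the earlier block structures, so the final matrices commute. Then let $\eta\to0$ slowly.

Apply this to finite nets of radial Schwartz functions for the compact set in Step 1, refining the nets slowly with $n$. We obtain an orthogonal $O$ and diagonal $B_\theta$ with

$$\kappa:=\sup_\theta\langle\Sigma(\theta)-OB_\theta O'\rangle=o(n).$$

Let $E$ be the part of $\Sigma(\theta)-OB_\theta O'$ with eigenvalues of modulus at most $\min(1,\tau^2/2)$. The remainder $R$ has rank at most $C\kappa$. The matrix $OB_\theta O'+R=\Sigma(\theta)-E$ is positive definite, and its divergence is at most $C\|E\|_F^2\le C\kappa$. This is (a). In Case A the spectra are bounded, so Lemma 1 and (9) give the conclusion with $r_n=0$.

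*Step 4: (b) implies (10).* Let $g,g'$ be the kernels corresponding to $f,f'$. For a separated set $S$ and $x\in S$, put

$$J(S,x)=\sum_{y\in S}\Big(\sum_{z\in S}\{g(x-z)g'(z-y)-g'(x-z)g(z-y)\}\Big)^2 .$$

The squared norm in (10) is $\sum_xJ(S,x)$. Sets containing 0 with a given separation form a compact space under local convergence. On this space $J(S,0)$ is bounded and continuous. It vanishes when $S$ is a group, by the substitution $z\mapsto y-z$.

If 0 is $(k,1/k)$-regular in $S_k$, every limit of the $S_k$ is closed under subtraction, and so is a group. Hence $J(S,x)$ is uniformly small at $(k,1/k)$-regular sites when $k$ is large. This proves (10).

*Step 5: (10) implies (b).* Suppose that, along a subsequence, at least $\gamma n$ sites fail to be $(\varrho,\eta)$-regular.

First, most sites have distant sites in any prescribed direction. Fix a unit vector $u$ and integers $1\le k<K$. Tile space with boxes of length $K$ along $u$ and cross-section of diameter 1. For large $n$, at most $Cn/K$ boxes meet the cube. In each box, all but $Ck$ sites lie at least $k$ behind the last site in direction $u$. Thus all but $Cnk/K$ sites $x$ have a site within distance 1 of $x+tu$ for some $t\in[k,K]$.

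Enumerate the pairs $(u,k)$, with $u$ in a countable dense set. Choose the values of $K$ so that the exceptional fractions sum to less than $\gamma/2$. By (10), for fixed kernels, all but $o(n)$ sites have $J$ small throughout any fixed neighborhood.

A diagonal choice now gives irregular sites around which a subsequence of the designs converges to a separated set $\Lambda\ni0$ with three properties:

1. $\Lambda$ is not closed under subtraction.
2. For a dense set of unit vectors $u$, there are $y_k\in\Lambda$ with $|y_k|\to\infty$ and $y_k/|y_k|\to u$.
3. For rational $t\in(0,1)$, the kernels $e^{-t|x-y|^2}$ and $e^{-(1-t)|x-y|^2}$ commute on $\Lambda$.

Define $\Psi(a)=\sum_{z\in\Lambda}e^{-|a-z|^2}$. This function is real analytic and has bounded gradient. We have

$$(1-t)|x-z|^2+t|y-z|^2=|x+t(y-x)-z|^2+t(1-t)|x-y|^2.$$

Property 3 therefore says that, for $x,y\in\Lambda$,

$$\Psi\{x+t(y-x)\}=\Psi\{y-t(y-x)\}. \tag{11}$$

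By analyticity, (11) holds for all real $t$.

Fix $x\in\Lambda$ and a real $h$, and take $y=y_k$ and $t=h/|y_k-x|$. The bound on the gradient gives

$$\Psi(x+hu)=\lim_k\Psi(y_k-hu).$$

The right side does not depend on $x$. By density of the directions, $\Psi(x+\cdot)=\Psi(\cdot)$ for every $x\in\Lambda$. Convolution with a Gaussian is injective on tempered distributions, so $\Lambda-x=\Lambda$. This contradicts property 1. ∎

### A.3. Proof of Theorem 2

Each unit ball contains a bounded number of sites, and Matérn covariances decay exponentially. Hence all the $\Sigma(\theta)$ have spectra in one compact subset of $(0,\infty)$.

*Upper bounds.* Partition $V$ into cubes of side $\lfloor s^{1/d}\rfloor$, truncated at the boundary. For each lag $k$, at most $Cn|k|s^{-1/d}$ pairs $(v,v+k)$ are split. Summing over $k$ gives $\delta(\Sigma(\theta))^2\le Cns^{-1/d}$, and (9) gives (5).

On the exact grid, periodizing the covariance gives a matrix that is diagonal in the real Fourier basis. The changes in the entries are bounded. Their absolute sum is at most $C\sum_{u\in V}\sum_{v\notin V}e^{-c|u-v|}\le Cn^{1-1/d}$. Again apply (9).

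*Lower bound.* Take any $\kappa>\mathcal L_n(s,r)+r$. By (6), differences in $\tau^2$, and Lemma 1, there are projections $P_i$ of rank at most $s$ with

$$\delta_0^2:=\sup_{\phi\in[\phi_1,\phi_2]}\delta\big(A[(\phi^2+|\omega|^2)^{-p}]\big)^2\le C\kappa. \tag{12}$$

It remains to bound $\delta_0$ from below. The events used for this depend only on the sites.

*Step 1: matrices that select distances.* Let $w\in(0,1/2)$ be a small constant, chosen below. For $2\le j\le(1+2\rho)/w$, take a smooth function $g_j$ with values in $[0,1]$ that equals 1 on $[jw,(j+1)w]$ and is supported in $((j-1)w,(j+2)w)$. Let $A_j$ have entries $g_j(|X_u-X_v|)$.

Let $\Delta=\Delta(d,\rho)$ bound the number of sites within distance $2+2\rho$ of any site. At most three of the $g_j$ are nonzero at any distance. Bounding row sums gives $\|A_j\|\le\Delta$ and $\|\sum_jA_j^2\|\le3\Delta^2$.

Choose an odd integer $D$ with $\sin(\pi/2D)\le1/(\Delta+1)$, and put

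$$\chi(t)=\sin\{D\arcsin(t\sin(\pi/2D))\}.$$

This is an odd polynomial of degree $D$ with $\chi(1)=1$. It satisfies $|\chi(t)|\le\min(1,\pi|t|/2)$ for $|t|\le\Delta+1$. Thus the matrices $H_j=\chi(A_j)$ satisfy $\|H_j\|\le1$ and $\|\sum_jH_j^2\|\le8\Delta^2$.

Apply Lemma 2 to the spectral density of each $g_j$, with $m=\lceil(\log n)^{1/3}\rceil$. A pointwise inequality between spectral densities gives the same inequality between their matrices in the semidefinite order. We therefore obtain symmetric $\hat A_j$ with

$$\|\hat A_j-A_j\|\le C_w(\log n)^{-4/3},\qquad\delta(\hat A_j)\le n^{o(1)}\delta_0.$$

Set $\hat H_j=\chi(\hat A_j)$ and $b=9\Delta^2$. For fixed $w$ and large $n$,

$$\|\hat H_j\|\le1,\quad \|\hat H_j-H_j\|=o(1/\log n),\quad \Big\|\sum_j\hat H_j^2\Big\|\le b,\quad \sum_j\delta(\hat H_j)^2\le n^{o(1)}\delta_0^2. \tag{13}$$

It is essential that $b$ and $D$ do not depend on $w$. Put $L=\lceil\epsilon\log n/(4\log b)\rceil$, so that $b^L\le bn^{\epsilon/4}$.

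*Step 2: coincidences of distances.* For a pair $e=\{u,v\}\subset V$, let $\ell(e)=|X_u-X_v|$, and set $\ell(\emptyset)=0$. An *edge* is a pair of nearest neighbors in $V$.

Let $e_1,\dots,e_k$ be distinct edges, and let each $e_t'\ne e_t$ be a pair or the empty set. I claim that, for small $w$,

$$P\{|\ell(e_t)-\ell(e_t')|\le2w\text{ for all }t\}\le(Cw)^{k/(14d)}. \tag{14}$$

Choose a pivot vertex in each $e_t\setminus e_t'$. We can keep at least $k/(2d)$ constraints with distinct pivots. Join two of these when one involves the pivot of the other. Each constraint involves at most three vertices besides its pivot, so this graph has average degree at most 6. By Turán's theorem, it has an independent set containing at least one seventh of its vertices.

Condition on all sites other than the pivots in this set. The selected events become independent. Each confines its pivot to a spherical shell of volume at most $Cw$. This proves (14).

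Call an edge $e$ *good* if $\ell(e)>2w$ and no other pair meeting $e$ has length within $2w$ of $\ell(e)$. Otherwise call it *bad*. An edge has a bounded number of possible witnesses to being bad. By (14), any $k$ given edges are all bad with probability at most $\zeta^k$, where $\zeta\to0$ as $w\to0$.

The *type* of a good edge $e=\{u,v\}$ is $j=\lfloor\ell(e)/w\rfloor$. Write $\mathbf 1_v$ for the coordinate vector of $v$. The matrix $A_j$ interchanges $\mathbf 1_u$ and $\mathbf 1_v$. Since $\chi$ is odd and $\chi(1)=1$,

$$H_j\mathbf 1_u=\mathbf 1_v,\qquad H_j\mathbf 1_v=\mathbf 1_u. \tag{15}$$

*Step 3: a path is identified by its types.* The idea of recognizing a random environment from observations along a path is familiar from work on random sceneries (Benjamini and Kesten, 1996).

For a word $o=(j_1,\dots,j_L)$, put $W_o=H_{j_L}\cdots H_{j_1}$. I claim that, if $w$ is small enough, the following holds with probability tending to one. For every self-avoiding path $v_0,\dots,v_L$ of good edges, its word of types $o$ satisfies

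$$W_o=\mathbf 1_{v_L}\mathbf 1_{v_0}'. \tag{16}$$

By (15), $W_o\mathbf 1_{v_0}=\mathbf 1_{v_L}$. If another column is nonzero, there are $u_0\ne v_0,u_1,\dots,u_L$ with $H_{j_t}(u_t,u_{t-1})\ne0$ for every $t$. By (15), $u_t=v_t$ would force $u_{t-1}=v_{t-1}$. Hence $u_t\ne v_t$ for all $t$.

Write $e_t=\{v_{t-1},v_t\}$. Since $\chi$ has degree $D$, consecutive $u_t$ are a bounded distance apart. Since $\chi(0)=0$, the vertex $u_t$ belongs to a pair $e_t'$ with $|\ell(e_t')-\ell(e_t)|\le2w$.

If $e_t'=e_t$, then $u_t=v_{t-1}$, and (15) gives $u_{t-1}=v_t$. This cannot happen at both $t$ and $t+1$, because $v_{t-1}\ne v_{t+1}$. Thus $e_t'\ne e_t$ for at least $\lfloor L/2\rfloor$ indices.

There are at most $n^2C^L$ choices of the sequences $(v_t)$, $(u_t)$ and $(e_t')$, with $C$ independent of $w$. By (14), the probability that (16) fails for some path is at most

$$n^2C^L(Cw)^{\lfloor L/2\rfloor/(14d)}.$$

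This tends to zero once $w$ is small enough in terms of $\epsilon$.

*Step 4: the good edges are hard to disconnect.* This is a Peierls argument of the kind used for percolation clusters (Benjamini and Mossel, 2003).

Let $n_0=\lceil(\log n)^{d+1}\rceil$. Call a vertex *active* if its connected component of good edges has at least $n_0$ vertices. For large $n$ we have $n_0>(2L+1)^d$, so a self-avoiding good path of length $L$ starts at every active vertex.

For a finite connected $S\subset\mathbb Z^d$, let $\partial S$ be the set of lattice edges joining $S$ to the infinite component of its complement. The Loomis–Whitney inequality gives $|\partial S|\ge|S|^{1-1/d}$. The set $\partial S$ is a minimal cutset, so it is connected when edges on a common unit square are declared adjacent (Timár, 2013). Consequently, among such boundaries with $k$ edges, at most $nC^k$ meet $V$ and at most $kC^k$ surround a given vertex.

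For small $w$, the following two statements hold with probability tending to one.

1. *For every connected $S\subset V$ with $|S|\ge n_0$, at most half the edges of $\partial S$ are bad.* Edges leaving $V$ do not count as bad. The failure probability is at most $\sum_{k\ge n_0^{1-1/d}}n(2C\zeta^{1/2})^k$, which tends to zero.

2. *At least $n/2$ vertices are active.* An inactive vertex farther than $n_0$ from the boundary of $V$ is surrounded by a boundary consisting of bad edges. This has probability at most $\sum_kk(C\zeta)^k\le1/4$. Activity depends only on displacements within distance $n_0+C$, so Chebyshev's inequality applies.

Suppose that deleting $K$ good edges splits the active vertices into components of size at most $s'$. A component with fewer than $n_0$ vertices meets a deleted edge. For a larger component $S$, statement 1 shows that at least half of $\partial S$ is deleted or leaves $V$. In either case, $S$ meets at least $|S|(s')^{-1/d}/n_0$ edges of these two kinds. Summing over components gives

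$$2K+2d\,n^{1-1/d}\ \ge\ \frac{n\,(s')^{-1/d}}{2n_0}. \tag{17}$$

Fix $w$ small enough for Steps 3 and 4, and work on their events.

*Step 5: isolating sites.* Put $\hat W_o=\hat H_{j_L}\cdots\hat H_{j_1}$. Summing over all words, one letter at a time, (13) gives

$$\Big\|\sum_o\hat W_o'\hat W_o\Big\|\le b^L,\qquad \sum_o\delta(\hat W_o)^2\le L^2b^{L-1}\sum_j\delta(\hat H_j)^2. \tag{18}$$

For the second bound, expand $[U,\hat W_o]$ into $L$ terms by the product rule and apply Cauchy–Schwarz. Then use $\sum_j\|\hat H_jY\|_F^2\le b\|Y\|_F^2$ and its counterpart for right multiplication.

For each active $v$, choose a self-avoiding good path of length $L$ starting at $v$, with word $o(v)$. By (16), different vertices have different words. By (13) and (16), uniformly in $v$,

$$F_v:=\hat W_{o(v)}'\hat W_{o(v)}=\mathbf 1_v\mathbf 1_v'+o(1)$$

in operator norm. Thus $F_v$ has one eigenvalue above $3/4$, and all its other eigenvalues are below $1/4$. Its leading unit eigenvector can be chosen to satisfy $\psi_v=\mathbf 1_v+o(1)$.

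The projection $E_v=\psi_v\psi_v'$ is a 2-Lipschitz function of $F_v$, and $2F_v-E_v$ is positive semidefinite. By (7) and (18),

$$\Big\|\sum_vE_v\Big\|\le2b^L,\qquad \sum_v\delta(E_v)^2\le16L^2b^L\sum_j\delta(\hat H_j)^2. \tag{19}$$

For a good edge $\{u,v\}$ of type $j$ between active vertices, (15) gives $E_u\hat H_jE_v=\{1+o(1)\}\psi_u\psi_v'$. Expand the commutator of this product with $U$. The two outer terms are controlled by (19). For the middle terms,

$$\sum_j\sum_{u,v}\|E_u[U,\hat H_j]E_v\|_F^2\le4b^{2L}\sum_j\|[U,\hat H_j]\|_F^2 .$$

Summing over the good edges between active vertices therefore gives

$$\sum_{\{u,v\}}\delta(\psi_u\psi_v')^2\le CL^2b^{2L}\sum_j\delta(\hat H_j)^2\le n^{\epsilon/2+o(1)}\delta_0^2. \tag{20}$$

*Step 6: from blocks to a partition of space.* The numbers $\pi_v(i)=|P_i\psi_v|^2$ form a probability vector, and

$$\delta(\psi_u\psi_v')^2=1-\sum_i\pi_u(i)\pi_v(i).$$

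Give $v$ the label $i$ if $\pi_v(i)>1/2$. If there is no such $i$, give $v$ a label of its own. By (19), the number of vertices with label $i$ is at most

$$2\operatorname{tr}\Big(P_i\sum_vE_v\Big)\le4b^Ls=:s'.$$

If $u$ and $v$ have different labels, then $\sum_i\pi_u(i)\pi_v(i)\le1/2$. This is immediate if either has a label of its own. Otherwise their largest probabilities $\alpha,\beta>1/2$ occur at different indices, and the sum is at most $\alpha(1-\beta)+(1-\alpha)\beta\le1/2$.

Delete the good edges whose endpoints have different labels. By (20), their number is at most $n^{\epsilon/2+o(1)}\delta_0^2$. The remaining components have size at most $s'$, so (17) applies. Since $s'\le Cn^{1-3\epsilon/4}$, the boundary term in (17) is negligible. Hence

$$\delta_0^2\ge n^{1-\epsilon/2-\epsilon/(4d)-o(1)}s^{-1/d},$$

uniformly in $s$ and in the projections. Together with (12), this proves (4). ∎

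### A.4. Proof of Theorem 3

Write $\Sigma=\Sigma(\theta)$. For the first assertion, let $A=A[f_{\theta'}]$, where $\theta'\in\Theta$ differs from $\theta$ only in $\phi$. For the second, let $A=\partial\Sigma/\partial\phi$. In both cases the spectral density of $A$ is bounded in modulus by $Cf_\theta$, and is not proportional to $f_\theta$. The three matrices

$$I,\qquad\Sigma^{-1},\qquad\Sigma^{-1/2}A\Sigma^{-1/2} \tag{21}$$

therefore have bounded norms for every design.

For the first assertion, every $\Sigma^{-1/2}\Sigma(\theta'')\Sigma^{-1/2}$ with $\theta''\in\Theta$ also has bounded norm. Apply (6) with $\Gamma=\Sigma^{-1/2}$ and take linear combinations. The matrices (21) then satisfy the hypothesis of Lemma 1, with blocks of size one, for any $\kappa>C\{\mathcal L_n(1,r)+r\}$.

For the second assertion, write $Z=\Sigma^{1/2}Z_0$ with $Z_0$ standard normal. The scores are $\frac12(Z_0'S_kZ_0-\operatorname{tr}S_k)$, where $S_k=\Sigma^{-1/2}(\partial_k\Sigma)\Sigma^{-1/2}$. In particular, $\operatorname{tr}\mathcal I\le Cn$. Linear combinations of periodogram ordinates have the form $Z_0'\tilde TB\tilde T'Z_0$, with $B$ diagonal and $\tilde T=\Sigma^{1/2}(T^{-1})'$. Thus

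$$\tfrac12\sum_k\min_B\|S_k-\tilde TB\tilde T'\|_F^2=\operatorname{tr}(\mathcal I-\mathcal G_T)\le Cn\{1-\mathrm{eff}(T)\}.$$

The matrices (21) are fixed linear combinations of the $S_k$. Hence Lemma 1 applies with $\kappa=Cn\{1-\mathrm{eff}(T)\}$.

Put $Y=[A,\Sigma]$. The commutator of the last two matrices in (21) is $\Sigma^{-3/2}Y\Sigma^{-3/2}$. By (8), both assertions follow once we show that

$$E\|\Sigma^{-3/2}Y\Sigma^{-3/2}\|_F^2\ge cn. \tag{22}$$

By Cauchy–Schwarz,

$$(E\|Y\|_F^2)^2\le E\|\Sigma^{-3/2}Y\Sigma^{-3/2}\|_F^2\ E\operatorname{tr}(\Sigma^3Y\Sigma^3Y'). \tag{23}$$

The last trace expands into four traces of products of ten matrices, each with entries bounded by $Ce^{-c|X_a-X_b|}$. Group the terms by their pattern of repeated indices, and keep only the factors on a spanning tree of each pattern. Both designs have independent sites and satisfy $\sup_x\sum_bEe^{-c|x-X_b|}\le C$. The last expectation in (23) is therefore at most $Cn$. It remains to show that $E\|Y\|_F^2\ge cn$.

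Let $K$ and $\alpha$ be the radial kernels of $A[f_\theta]$ and $A$. Given $X_a=x$ and $X_b=y$, the entry $Y_{ab}$ is a constant plus the sum of the independent variables $F_{x,y}(X_k)$, $k\ne a,b$, where

$$F_{x,y}(z)=\alpha(|x-z|)K(|z-y|)-K(|x-z|)\alpha(|z-y|).$$

For $x\ne y$, this function is real analytic on the connected set $\mathbb R^d\setminus\{x,y\}$, and it is not constant. Indeed, if it were constant, it would vanish, since it decays at infinity. Then $\alpha/K$ would be locally constant at large distances, and hence constant by analyticity. This would make the two spectral densities proportional.

On a perturbed grid, take $a$ and $b$ at a fixed lag longer than $2\rho+1$, and take a third vertex $k$ adjacent to $a$. The level sets of $F_{x,y}$ have measure zero, so $\operatorname{Var}F_{x,y}(X_k)>0$. This variance is bounded below uniformly, because the relative positions range over a compact set and the allowed densities form a weak-* compact set. There are at least $cn$ such pairs.

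For uniform sites, consider pairs with $1\le|x-y|\le2$ and with $x$ at distance at least 1 from the boundary. Uniformly over such pairs,

$$\operatorname{Var}(Y_{ab}\mid X_a=x,X_b=y)\ge\int_{|z-x|\le1}F_{x,y}(z)^2\,dz-O(1/n)\ge c.$$

The expected number of such pairs is at least $cn$.

In both cases $E\|Y\|_F^2\ge cn$, and (23) gives (22). ∎
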